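\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A short proof of a criterion for the\\ Modified Log-Sobolev inequality.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Papageorgiou's theorem that a probability measure with density proportional to $e^{-d^p-W}$ satisfies the Modified Log-Sobolev inequality of order $q>2$ when $p\geq q/(q-1)$ and $|\nabla W|\leq\delta d^{p-1}+\gamma$ with $\delta$ small. As in the original theorem, we assume gradient and Laplacian bounds on the distance $d$, and Sobolev and local Poincar\'e inequalities for the Lebesgue measure. The proof applies one weighted Poincar\'e inequality to one test function, and needs no tightening of a defective inequality.
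\end{abstract}

\section{Introduction.}

A probability measure $\mu$ with tails heavier than Gaussian cannot satisfy the Log-Sobolev inequality
$$\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\mu f^2}\,d\mu\leq C\int|\nabla f|^2d\mu .$$
For tails between exponential and Gaussian, Gentil, Guillin and Miclo \cite{G-G-M} found a substitute in which large values of $|\nabla f|/|f|$ cost more. For $q>2$ put
$$H_q(t)=\max(t^2,|t|^q).$$

\noindent\textit{The Modified Log-Sobolev Inequality.}

\noindent
The measure $\mu$ satisfies MLS$(H_q)$ if, for some constant $c$ and all smooth $f\in L^2(\mu)$,
$$\Ent_\mu(f^2)\leq c\int H_q\left(\frac{|\nabla f|}{f}\right)f^2d\mu .$$
The integrand on the right is taken to be $0$ where $f=0$.

\medskip

On the real line, this inequality was proved in \cite{G-G-M} for the density proportional to $e^{-|x|^p}$, $p=q/(q-1)$, and general criteria were given in \cite{B-R}. Perturbations of convex potentials on $\mathbb{R}^n$ were treated by mass transport in \cite[Section 5]{B-K}. Papageorgiou \cite[Theorem 2.2]{P} obtained it for perturbations of $e^{-d^p}$ that need not be log-concave, in a setting that includes the Heisenberg group.

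The proof in \cite{P} has five stages. It quotes an $L^1$ U-bound of Hebisch and Zegarli\'nski \cite{H-Z}, converts it into a U-bound with the energy $H_q$, deduces MLS$(H_q)$ up to a defect $D\mu f^2$, obtains a spectral gap from another theorem of \cite{H-Z}, and removes the defect with the tightening theorem of Barthe and Kolesnikov \cite[Theorem 2.4]{B-K}. The last stage needs its own theory because the energy changes when a constant is added to $f$. Other routes to MLS$(H_q)$ start from a weighted Log-Sobolev inequality \cite[Theorem 3.4]{C-G-W} or from an $F$-Sobolev inequality \cite[Theorems 3.5 and 3.6]{B-S}. They too produce a defective inequality and then tighten it.

This note proves the theorem of \cite{P} directly from its hypotheses. We show that, for a suitable ball $B$,
\begin{equation}\label{key}
\int (g-g_B)^2\log^{2/q}(e+f)\,d\mu\leq C\int|\nabla g|^2d\mu
\qquad\text{whenever } f\geq0,\ \mu f\leq 1,
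\end{equation}
where $g_B$ is the Lebesgue mean of $g$ on $B$. We then take
$$g=\int_0^f\log^{\frac12-\frac1q}(e+t)\,dt .$$
Since the weight in (\ref{key}) does not depend on $g$, there is no need to normalize $g$. Since the integrand defining $g$ is concave, subtracting $g_B$ creates no defect. The function $H_q$ appears only at the end, through Young's inequality.

Several ingredients come from earlier work. Inequality (\ref{key}) is a dual form of the Orlicz-Poincar\'e and $F$-Sobolev inequalities studied in \cite{B-G}, \cite{B-C-R} and \cite{H-Z}. Our proof of it uses the quadratic U-bound of \cite{H-Z}, with the error term confined to a ball as in \cite{B-B-C-G}, and Rosen's method \cite{R} of applying the Sobolev inequality to $g$ times the square root of the density. The closest precedent for our test function is $f\log^{1/2-1/q}(e+f^2)$. Barthe and Strzelecki \cite[Theorem 3.6]{B-S} use it, after an Orlicz normalization, to prove the defective inequality called $I(2/q)$ in \cite{B-K}, and the idea of reaching MLS$(H_q)$ through the energy of $I(2/q)$ is from \cite[Section 4]{B-K}. Our contribution is the combination of a fixed weight with the concavity argument, which gives the tight inequality at once.

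\section{The criterion and its proof.}

The setting is that of \cite{H-Z} and \cite{P}. Let $\lambda$ be the Lebesgue measure on $\mathbb{R}^n$. The (sub)gradient $\nabla=(X_1,\dots,X_m)$ consists of smooth divergence-free vector fields, and $\Delta=\sum X_i^2$. We write $d(x)$ for the distance from $x$ to a fixed point, in a metric with the usual topology and compact closed balls, and $B_R=\{d<R\}$. A function is called \emph{regular} if it and its distributional (sub)gradient are locally bounded. Pointwise relations are meant almost everywhere.

There are three hypotheses. First, $d$ is regular and, for some $\sigma\geq1$ and $K>0$,
\begin{equation}\label{dist}
\frac1\sigma\leq|\nabla d|\leq1\quad\text{and}\quad\Delta d\leq K\qquad\text{on }\{d>1\}.
\end{equation}
The last bound means that $-\int\nabla h\cdot\nabla d\,d\lambda\leq K\int h\,d\lambda$ for all $h\geq 0$ with compact support in $\{d>1\}$. Second, for some $\epsilon,\alpha,\beta>0$ and all compactly supported $g$,
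\begin{equation}\label{sob}
\left(\int|g|^{2+\epsilon}d\lambda\right)^{\frac2{2+\epsilon}}\leq\alpha\int|\nabla g|^2d\lambda+\beta\int g^2d\lambda .
\end{equation}
Third, for each $R>0$ there is a constant $c_R$ such that, for all $g$,
\begin{equation}\label{poin}
\int_{B_R}(g-g_{B_R})^2d\lambda\leq c_R\int_{B_R}|\nabla g|^2d\lambda .
\end{equation}

\begin{Remark}
It makes no difference whether the test functions above are smooth or regular. Indeed, by Friedrichs' lemma \cite{F}, the mollifications of a regular function converge to it in $L^2_{loc}$ together with their (sub)gradients. For the same reason the usual product and chain rules hold for regular functions.

The potential $W$ below is called a.e.\ differentiable in \cite{P}. Its gradient has to be read in the weak sense, as the integration by parts behind that proof also requires; otherwise every step function would qualify.
\end{Remark}

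\begin{theorem}\label{thm}
Assume (\ref{dist})--(\ref{poin}). Let $q>2$ and $p\geq\frac q{q-1}$, and let $d\mu=Z^{-1}e^{-d^p-W}d\lambda$ be a probability measure, where $W$ is regular and
$$|\nabla W|\leq\delta d^{p-1}+\gamma$$
for some $0\leq\delta<p/\sigma$ and $\gamma\geq0$. Then there is a constant $c$ such that, for all regular $f\in L^2(\mu)$,
$$\Ent_\mu(f^2)\leq c\int H_q\left(\frac{|\nabla f|}{f}\right)f^2d\mu .$$
\end{theorem}

This is \cite[Theorem 2.2]{P} with the smallness of $\delta$ made explicit. The standing restriction $p<2$ of that paper is not needed. The oscillating examples of \cite{H-Z} and \cite{P} are a special case.

\begin{corollary}
Assume (\ref{dist})--(\ref{poin}), $q>2$, $p\geq\frac q{q-1}$ and $|k|<p/\sigma$. If $V$ is regular and equals $d^p+kd^{p-1}\cos d$ outside a ball, then a probability measure of the form $Z^{-1}e^{-V}d\lambda$ satisfies MLS$(H_q)$.
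\end{corollary}

Indeed, $W=V-d^p$ satisfies the assumption of the theorem for any $\delta\in(|k|,p/\sigma)$ and a suitable $\gamma$.

From now on the assumptions of Theorem \ref{thm} are in force. We write
$$d\mu=e^{-U}d\lambda,\qquad w=d^{p-1},\qquad \chi_N=\min\big(1,(N-d)_+\big).$$
The letter $C$ denotes constants that may change from line to line but do not depend on $f$ or $g$. Note that $|\nabla U|\leq C(1+w)$. We begin with two consequences of a single integration by parts.

\begin{proposition}\label{prop1}
There is a ball $B=B_R$ such that, for all regular $g$ with compact support,
\begin{equation}\label{ubound}
\int g^2(1+w^2)\,d\mu\leq C\int|\nabla g|^2d\mu+C\int_Bg^2d\mu .
\end{equation}
Moreover, $U\leq C(1+d^p)$.
\end{proposition}

\begin{proof}
Let $\kappa=(p/\sigma-\delta)/\sigma>0$ and fix $T>1$ with $\kappa T\geq\gamma+K$. On $\{d>1\}$,
$$\nabla U\cdot\nabla d-K\geq w|\nabla d|\,(p|\nabla d|-\delta)-\gamma-K\geq\kappa(w-T).$$
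Testing $\Delta d\leq K$ against $he^{-U}$ therefore gives
\begin{equation}\label{ibp}
\kappa\int h\,(w-T)\,d\mu\leq\int\nabla h\cdot\nabla d\,d\mu
\end{equation}
for every regular $h\geq0$ with compact support in $\{d>1\}$.

Take $h=g^2\phi$, where $\phi=(w-T)_+$. Since $|\nabla\phi|\leq pw$ and $2|g|\phi|\nabla g|\leq\frac\kappa2g^2\phi^2+\frac2\kappa|\nabla g|^2$, we get
$$\int g^2\left(\frac\kappa2\phi^2-pw\right)d\mu\leq\frac2\kappa\int|\nabla g|^2d\mu .$$
The bracket is at least $\frac\kappa4(1+w^2)$ outside a large ball $B$, and it is bounded on $B$. This proves (\ref{ubound}).

For the Euclidean or Carnot-Carath\'eodory distance, the bound on $U$ follows by integrating $\nabla U$ along a geodesic. In general, choose $A$ so large that $u=U-Ad^p$ satisfies $\nabla u\cdot\nabla d\leq0$ on $\{d>1\}$, and let $M$ be an upper bound for $u$ on $\{w\leq T\}$. Then $h=(u-M)_+\chi_N$ vanishes on $\{w\leq T\}$ and $\nabla h\cdot\nabla d\leq0$. By (\ref{ibp}), $h=0$ for every $N$, so $U\leq Ad^p+M$.
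\end{proof}

The Sobolev inequality now lets us replace the weight $1+w^2$ by a logarithmic one.

\begin{proposition}\label{prop2}
With the same ball $B$, inequality (\ref{key}) holds for all bounded regular $g$ and all measurable $f\geq0$ with $\mu f\leq1$.
\end{proposition}

\begin{proof}
Put $F=(e+f)e^{-U}$ and $s=\epsilon/(2+\epsilon)$. We have $\log(e+f)=\log F+U$, and the assumption on $p$ says that $p/q\leq p-1$. Hence, as $2/q<1$,
$$\log^{2/q}(e+f)\leq(\log F)_+^{2/q}+U_+^{2/q}\leq C(F^s+1+w^2).$$
Suppose first that $g$ has compact support, and let $G=ge^{-U/2}$. Since $\int Fd\lambda\leq e+1$, H\"older's inequality and (\ref{sob}) give
\begin{align*}
\int g^2F^sd\mu=\int G^2F^sd\lambda&\leq(e+1)^s\left(\int|G|^{2+\epsilon}d\lambda\right)^{\frac2{2+\epsilon}}\\
&\leq C\int\left(|\nabla g|^2+g^2(1+w^2)\right)d\mu ,
\end{align*}
where we used $\nabla G=(\nabla g-\frac12g\nabla U)e^{-U/2}$. Together with (\ref{ubound}), these two estimates yield
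$$\int g^2\log^{2/q}(e+f)\,d\mu\leq C\int|\nabla g|^2d\mu+C\int_Bg^2d\mu .$$
This extends to all bounded regular $g$: apply it to $g\chi_N$ and let $N\to\infty$. Finally, replace $g$ by $g-g_B$. As $U$ is bounded on $B$, (\ref{poin}) bounds the last term by $C\int|\nabla g|^2d\mu$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm}.}}
Replacing $f$ by $\min(|f|,N)$ does not increase the right hand side, and the entropies converge as $N\to\infty$ by monotone convergence. By this and homogeneity, we may assume that $f$ is bounded, $f\geq0$ and $\mu f^2=1$. In particular $\mu f\leq1$. Put
$$L=\log(e+f),\qquad I=\int(f-1)^2L\,d\mu<\infty .$$
The quotient of $t^2\log t^2-t^2+1$ by $(t-1)^2\log(e+t)$ has finite limits at $0$, $1$ and $\infty$, so it is bounded. Thus
\begin{equation}\label{ent}
\Ent_\mu(f^2)=\int(f^2\log f^2-f^2+1)\,d\mu\leq CI .
\end{equation}

To estimate $I$, let
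$$\psi(t)=\log^{\frac12-\frac1q}(e+t),\qquad\Psi(t)=\int_0^t\psi(r)\,dr,\qquad g=\Psi(f).$$
Since $\Psi$ maps $[0,\infty)$ onto itself, $g_B=\Psi(a)$ for some $a\geq0$. The function $\psi$ is positive and concave, so its mean over an interval is at least half its value at either endpoint. Hence
$$|g-g_B|\geq\tfrac12|f-a|\,\psi(f),\qquad\text{while}\qquad|\nabla g|=|\nabla f|\,\psi(f).$$
As $\psi(f)^2=L^{1-2/q}$, Proposition \ref{prop2} gives
$$J:=\int(f-a)^2L\,d\mu\leq C\int|\nabla f|^2L^{1-2/q}d\mu .$$
The triangle inequality in $L^2(\mu)$ shows that $(1-a)^2\leq\mu(f-a)^2\leq J$. Also $\mu L\leq1+\mu f\leq2$. Therefore
\begin{equation}\label{tight}
I\leq2J+2(1-a)^2\mu L\leq6J\leq C_0\int|\nabla f|^2L^{1-2/q}d\mu ,
\end{equation}
with $C_0$ independent of $f$.

Where $f\leq2$, the last integrand is at most $2|\nabla f|^2$. Where $f>2$, we use $f^2\leq4(f-1)^2$ and Young's inequality $t^2L^{1-2/q}\leq\eta L+C_\eta t^q$, with $t=|\nabla f|/f$ and $\eta=1/(8C_0)$. In both cases
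$$C_0|\nabla f|^2L^{1-2/q}\leq\frac12(f-1)^2L+C\,H_q\left(\frac{|\nabla f|}f\right)f^2 .$$
So (\ref{tight}) gives $I\leq\frac12I+C\int H_q(|\nabla f|/f)f^2d\mu$, and the theorem follows from (\ref{ent}).
\qed

\section{Conclusion.}

The hypotheses on the space and on the potential were used only to prove the quadratic inequality (\ref{key}). The passage from (\ref{key}) to MLS$(H_q)$ needs only the chain rule and elementary inequalities, and the resulting constant depends only on $q$ and the constant in (\ref{key}). Along the way, (\ref{ent}) and (\ref{tight}) give a version of the inequality $I(2/q)$ of \cite{B-K} with no defect.

The condition $\delta<p/\sigma$ in Theorem \ref{thm} cannot be relaxed. On the real line, take $d=|x|/\sigma$ and $W=-d^p+2\log(1+d)$, so that $|W'|\leq(p/\sigma)d^{p-1}+2$. Then $\mu$ has polynomial tails and hence no spectral gap. But MLS$(H_q)$, applied to $1+tg$ with $t\to0$, would imply one.

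\end{document}
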